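# On Integrability and a Sharp Damping Threshold for Safety Filters of Fully Actuated Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which quadratic-program safety filters bring a fully actuated mechanical system to rest under all constraints that are convex in the input and leave a fixed viscous braking law feasible. At low speed, two conditions on the configuration space are necessary: the weighted nominal force is integrable in the sense of Frobenius, and a damping inequality holds on its kernel. They are sufficient if the force has a global potential, up to a positive factor, and the inequality is strict. For gravity-compensated PD control with the inverse-inertia weight, at least two joints, and the braking law $\ddot q=-\sigma\dot q$, the threshold is $\sigma K_d\succ K_p$. It is sharp up to equality, whatever the inertia matrix. For a class of costs that also contains weighted multi-task control, an explicit Lyapunov function covers any prescribed speed once $\sigma$ is large. We apply these results to barrier filters with any number of nonconvex position constraints defining a compact, regular set, a speed limit, and torque limits that exceed gravity. Under explicit tuning conditions, such a filter is stabilizing on its whole safe set exactly when the target is the only constrained critical point of the potential.

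## I. Introduction

Control barrier functions (CBFs) are commonly enforced by a quadratic program (QP) that stays as close as possible to a nominal control law [2], [3]. On manipulators, such programs now carry hundreds of constraints [4]. They guarantee safety while they are feasible, but they can create undesired equilibria, limit cycles and unbounded trajectories [6], [7].

Shaw Cortez and Dimarogonas [1] called simultaneous safety and stability "compatibility", and proposed to obtain it by designing the weight $G$ of the QP. Their method keeps the nominal Lyapunov function decreasing. For a position constraint on a mechanical system they chose $G=M^{-1}$, the inverse inertia, and observed that the filter can still inject energy. They therefore added a term outside the QP and imposed an inequality on the configuration space, which their example checks on a grid. The result covers one constraint and unbounded inputs, and input constraints were left as future work.

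Stronger results have since been obtained for linear plants with affine constraints [8]–[10]. The closest to ours is the positive-real test of [10] for one constraint of full relative degree. In optimization, convergence to constrained critical points is known for filtered first-order gradient flows [11], and for momentum methods in which constraints act through impacts [12]. For manipulators, [13] proves ultimate boundedness of an adaptive design. For the weighted multi-task QP, [5] proves Lyapunov stability without constraints and well-posedness with them. We know of no result that says which weights and nominal laws make a nonlinear robot come to rest under arbitrary active constraints.

In this paper, we address that question. We assume of the constraints only that they are convex in the input and let the robot brake. The contribution is two-fold. First, we give necessary conditions (Theorem 1) and matching sufficient conditions (Theorem 2) for all slow motions to die out, for any smooth weight and any smooth nominal law. The two differ only in the strictness of an inequality and in local versus global integrability, including at zeros of the force. For a class of costs that contains those of [1], Theorem 3 extends sufficiency to any bounded range of speeds at a high enough braking rate. Second, we solve the compatibility problem for the unmodified barrier filter with position, speed and torque limits, under a constraint qualification and explicit tuning conditions (Theorem 4). This includes cases in which no continuous safe feedback keeps the nominal energy decreasing.

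Several ingredients are classical. We treat the QP as a sector nonlinearity, as in absolute stability theory, and use the Kalman–Yakubovich–Popov (KYP) lemma [14]. The link between closed cycles and integrating factors goes back to Carathéodory [15]. Cross terms in mechanical Lyapunov functions are standard [16].

*Notation*: $|\cdot|$ is the Euclidean norm, $\|y\|_A^2=y^TAy$, and $\mathrm{Int}$ denotes the interior. The imaginary unit is $\mathrm j$, and $w^*$ is the conjugate transpose of $w\in\mathbb C^n$. The function $\alpha$ is extended class-$\mathcal K$, i.e., continuous and strictly increasing with $\alpha(0)=0$. All other given functions are smooth. Solutions are locally absolutely continuous and need not be unique. Statements about solutions apply to all of them, and differential inequalities hold for almost every $t$.

## II. Background

### A. Control Barrier Functions for Mechanical Systems

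Consider the fully actuated system with state $x=(q,v)\in\mathbb R^n\times\mathbb R^n$:

$$\dot q=v,\qquad M(q)\dot v+C(q,v)v+\tau_g(q)=u. \tag{1}$$

Here $M\succ0$, the term $Cv$ is quadratic in $v$, and $v^T(\dot M-2C)v=0$. Given a nominal law $k(x)$, a symmetric weight $G(x)\succ0$, and closed convex sets $\mathcal A(t,x)$, the safety filter is

$$u^*=\underset{u\in\mathcal A(t,x)}{\operatorname{argmin}}\ \tfrac12\|u-k(x)\|^2_{G(x)}. \tag{2}$$

The main instance comes from position constraints $\mathcal Q=\{q: c_i(q)\ge0,\ i=1,\dots,m\}$, a speed limit $\bar v>0$, and a closed convex torque set $\mathcal U$. For a gain $\sigma>0$, the high-order barrier construction [3] gives

$$h_0=\bar v^2-|v|^2,\qquad h_i=\nabla c_i^Tv+\sigma c_i\quad(i=1,\dots,m).$$

The safe set and the admissible inputs are

$$\begin{aligned}\mathcal C&=\{x: q\in\mathcal Q,\ h_i(x)\ge0,\ i=0,\dots,m\},\\ \mathcal A(x)&=\{u\in\mathcal U:\ \dot h_i(x,u)\ge-\alpha(h_i(x)),\ i=0,\dots,m\}.\end{aligned} \tag{3}$$

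Note that $\mathcal C$ contains every rest state $(q,0)$ with $q\in\mathcal Q$.

### B. Problem Formulation

A *braking law* is an acceleration of the form

$$b(x)=-\sigma v+r(q,v), \tag{4}$$

where $\sigma>0$ and each component of $r$ is a quadratic form in $v$. The term $r$ lets the robot follow a curved wall while it slows down. The braking torque is $u_b=Mb+Cv+\tau_g$. For a compact set $\mathcal Q$, let $\mathcal X_{\bar v}=\mathcal Q\times\{|v|\le\bar v\}$.

**Definition 1.** Fix a braking law. The pair $(k,G)$ is **settling** on $\mathcal Q$ if there is a $\bar v>0$ with the following property. For every choice of $\mathcal A$, if a solution of (1), (2) satisfies $x(t)\in\mathcal X_{\bar v}$ and $u_b(x(t))\in\mathcal A(t,x(t))$ for all $t\ge0$, then $v(t)\to0$.

Settling is a property of the cost. Once it has been verified, constraints may be added, removed or switched, as long as braking remains feasible.

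For the constraints (3) we use the Mangasarian–Fromovitz qualification:

**Assumption 1.** The set $\mathcal Q$ is compact and nonempty. For each $q\in\mathcal Q$ there is a $d\in\mathbb R^n$ such that $\nabla c_i(q)^Td>0$ whenever $c_i(q)=0$.

**Problem 1.** Determine which pairs $(k,G)$ are settling. Under Assumption 1, determine when the filter (2), (3) makes the origin asymptotically stable with all of $\mathcal C$ in its region of attraction.

## III. Proposed Solution

We first derive the conditions for settling. We then treat a class of costs with an explicit Lyapunov function, and finally return to the constraints (3).

### A. Conditions for Settling

In terms of the acceleration $a=\dot v$, the cost in (2) is $\frac12a^THa+F^Ta$ plus a term independent of $a$, where

$$H(x)=MGM,\qquad F(x)=MG\,(Cv+\tau_g-k).$$

Our conditions involve only the following quantities at zero velocity:

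$$\theta(q)=F(q,0),\quad K=\frac{\partial\theta}{\partial q},\quad D=\frac{\partial F}{\partial v}(q,0),\quad H_0=H(q,0).$$

We call $\theta$ the *weighted nominal force*. The matrices $K$ and $D$ need not be symmetric. Let $R(q)$ be the symmetric matrix with $v^TRv=\theta^Tr(q,v)$, and let $\Psi=\sigma D-K-R$. For $w\in\mathbb C^n\setminus\{0\}$, the *damping margin* is

$$\Delta(q,w)=\operatorname{Re}(w^*\Psi w)-\frac{(\operatorname{Im}w^*Dw)^2}{4\,w^*H_0w}. \tag{5}$$

Multiplying $G$ by a positive function of $q$ does not change the filter. For $\theta^Tw=0$, it multiplies $\Delta$ by the same function.

The following lemma replaces the unknown constraints by a single inequality.

**Lemma 1.** Let $\Theta(x,a)=(Ha+F)^T(a-b)$.

1. Along any solution of (1), (2) for which braking is feasible,
$$\Theta(x,\dot v)\le0. \tag{6}$$
2. Let $q(t)$ be smooth and periodic. Suppose that $t\mapsto(q,\dot q)$ embeds the circle in $\mathbb R^{2n}$ and that (6) is strict along it. Then $q(t)$ solves (1), (2) for one time-invariant constraint that is affine in $u$, has smooth coefficients, and is strictly satisfied by $u_b$ at every state.

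*Proof.* 1) The gradient of the cost is $Ha+F$. At a minimizer over a convex set, the derivative of the cost toward the feasible point $b$ is nonnegative.

2) The functions $H\ddot q+F$ and $\log(-\Theta)$ on the embedded circle extend to smooth functions $p(x)$ and $s(x)$ on $\mathbb R^{2n}$. Impose the constraint $p(x)^T(a-b(x))\ge-\exp s(x)$. Braking satisfies it strictly. On the circle, $a=\ddot q$ satisfies it with equality, and the gradient of the cost there is $p$. Hence $\ddot q$ is the minimizer. ∎

Inequality (6) confines $a$ to the $H$-ball that has the nominal and braking accelerations as opposite points. In particular, $a$ is bounded on $\mathcal X_{\bar v}$.

**Theorem 1.** *Suppose $(k,G)$ is settling on $\mathcal Q$. Then at every $\bar q\in\mathrm{Int}(\mathcal Q)$ with $\theta(\bar q)\ne0$,*

$$w_1^T(K-K^T)w_2=0\quad\text{for all } w_1,w_2\in\mathbb R^n \text{ orthogonal to }\theta, \tag{7}$$

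$$\Delta(\bar q,w)\ge0\quad\text{for all } w\in\mathbb C^n\setminus\{0\}\text{ with }\theta^Tw=0. \tag{8}$$

*If either condition fails, then every neighborhood of $(\bar q,0)$ contains a nonconstant periodic solution for some constraint of the kind in Lemma 1.*

Condition (7) is the Frobenius condition. It holds on an open set where $\theta\ne0$ if and only if, locally on that set, $\theta=\mu\nabla P$ for a function $P$ and a factor $\mu>0$.

*Proof.* All coefficients below are evaluated at $\bar q$. Take $w=w_1+\mathrm jw_2\neq0$ with $\theta^Tw=0$, and a real $\omega\ne0$. Let $\xi(t)=\operatorname{Re}(we^{\mathrm j\omega t})$ and

$$\varphi(t)=(H_0\ddot\xi+D\dot\xi+K\xi)^T(\ddot\xi+\sigma\dot\xi)-\dot\xi^TR\dot\xi .$$

This function is a constant $\bar\varphi$ plus a sinusoid of frequency $2\omega$. Averaging gives

$$2\bar\varphi=\omega^4\,w^*H_0w+\omega^3\operatorname{Im}(w^*Dw)+\omega^2\operatorname{Re}(w^*\Psi w)+\sigma\omega\,w_1^T(K-K^T)w_2 .$$

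If (7) fails, the last term makes $\bar\varphi<0$ for some $w$ and some small $\omega$ of the appropriate sign. If (7) holds, the infimum of $2\bar\varphi/\omega^2$ over $\omega\neq0$ is $\Delta(\bar q,w)$. So if either condition fails, we can fix $w$ and $\omega$ with $\bar\varphi<0$.

Thus (6) can be met on average. To meet it at every instant, we add a second-order motion across the kernel of $\theta$. Choose $z$ with $\theta^Tz=1$, and let $\zeta$ be the sinusoid that solves $\ddot\zeta+\sigma\dot\zeta=\bar\varphi-\varphi$. Along the curve

$$q(t)=\bar q+\varepsilon\xi(t)+\varepsilon^2\zeta(t)z$$

we have, uniformly in $t$,

$$\begin{aligned}Ha+F&=\theta+\varepsilon(H_0\ddot\xi+D\dot\xi+K\xi)+O(\varepsilon^2),\\ a-b&=\varepsilon(\ddot\xi+\sigma\dot\xi)+\varepsilon^2\big((\ddot\zeta+\sigma\dot\zeta)z-r(\bar q,\dot\xi)\big)+O(\varepsilon^3).\end{aligned}$$

Since $\theta^T\xi\equiv0$, it follows that $\Theta=\varepsilon^2\bar\varphi+O(\varepsilon^3)$, which is negative for small $\varepsilon$. Projecting $q-\bar q$ and $\dot q$ along $z$ onto the kernel of $\theta^T$ gives the embedded ellipse $\varepsilon(\xi,\dot\xi)$. Hence $(q,\dot q)$ is embedded, and Lemma 1 applies. The orbit shrinks to $(\bar q,0)$ as $\varepsilon\to0$, so $(k,G)$ is not settling. ∎

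For the converse, we construct a Lyapunov function that does not depend on the constraints.

**Definition 2.** A **certificate** for $P$ on $\mathcal X_{\bar v}$ is a Lipschitz function $W$ with $W(q,0)=P(q)$ such that, for some $\epsilon>0$, $\dot W\le-\epsilon|v|^2$ along every motion in $\mathcal X_{\bar v}$ that satisfies (6).

A certificate implies settling. Indeed, $W$ is bounded, so $v$ is square integrable. Since $\dot v$ is bounded, $v\to0$.

**Theorem 2.** *Let $\mathcal Q$ be compact. Suppose $\theta=\mu\nabla P$ near $\mathcal Q$ for smooth functions $P$ and $\mu>0$. Suppose also that*

$$\Delta(q,w)>0\quad\text{for all } q\in\mathcal Q,\ w\in\mathbb C^n\setminus\{0\}\text{ with }\theta(q)^Tw=0. \tag{9}$$

*Then $P$ has a certificate on $\mathcal X_{\bar v}$ for all sufficiently small $\bar v$. In particular, $(k,G)$ is settling on $\mathcal Q$.*

*Proof.* After dividing $G$ by $\mu$, we may assume $\theta=\nabla P$. Write $y=\theta^Tv=\dot P$.

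1) We first turn (9) into a matrix inequality. The function $\Delta$ is continuous and homogeneous of degree two in $w$. By compactness, there is a $\kappa>0$ such that $\Delta(q,w)+\kappa|\theta^Tw|^2>0$ for all $q\in\mathcal Q$ and all $w\ne0$. Consider the real quadratic form

$$N_q(v,a)=a^TH_0a+a^TDv+v^T\Psi v+\kappa(\theta^Tv)^2 .$$

For real $\omega$, its Hermitian extension at $(v,a)=(w,\mathrm j\omega w)$ equals

$$\omega^2w^*H_0w+\omega\operatorname{Im}(w^*Dw)+\operatorname{Re}(w^*\Psi w)+\kappa|\theta^Tw|^2\ \ge\ \Delta+\kappa|\theta^Tw|^2>0 .$$

It is also positive at $(0,a)$ for $a\ne0$. These are the strict frequency inequalities, for $\omega\in\mathbb R\cup\{\infty\}$, of the stable system $\dot v=-v+\tilde a$ with input $\tilde a=a+v$. The strict KYP lemma [14, Theorem 1] states that they hold if and only if $N_q(v,a)-a^TXv$ is positive definite for some real symmetric $X$.

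That property is open in $q$ and convex in $X$. A partition of unity therefore gives a smooth symmetric $X(q)$ and an $\epsilon>0$ with

$$N_q(v,a)-a^TX(q)v\ge3\epsilon(|v|^2+|a|^2)\quad\text{for all }q\in\mathcal Q.$$

2) Let $S=y+\frac12v^T(\sigma H_0+X)v$. Uniformly on $\mathcal X_1$,

$$\begin{aligned}\dot S+\sigma y&=\theta^T(a+\sigma v)+v^TKv+a^T(\sigma H_0+X)v+O(|v|^3),\\ \Theta&=\theta^T(a+\sigma v)-v^TRv+(H_0a+Dv)^T(a+\sigma v)+O\big(|v|(|v|^2+|a|^2)\big).\end{aligned}$$

Subtracting gives

$$\Theta-(\dot S+\sigma y)=N_q(v,a)-a^TXv-\kappa y^2+O\big(|v|(|v|^2+|a|^2)\big).$$

So for small $\bar v\le1$, inequality (6) implies

$$\dot S+\sigma y\le\kappa y^2-2\epsilon|v|^2 . \tag{10}$$

3) It remains to absorb $\kappa y^2$. Choose $L>0$ such that $|S-y|\le L|v|^2$ and $\kappa y^2\le\sigma L|v|^2$ on $\mathcal X_1$, and let

$$U=P+\tfrac2\sigma\max\{S,0\}.$$

When $S>0$, (10) gives $\dot U\le-y+2L|v|^2$, and we have $y\ge-L|v|^2$. At almost every time with $S\le0$, we have $\dot U=y$ and $y\le L|v|^2$. In both cases,

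$$\dot U\le-|y|+4L|v|^2 . \tag{11}$$

Let $\eta=\epsilon/(4L)$, and reduce $\bar v$ until $\kappa|y|\le\eta$ on $\mathcal X_{\bar v}$. Adding $\eta$ times (11) to (10) yields

$$\tfrac{d}{dt}(\sigma P+S+\eta U)\le-\epsilon|v|^2 .$$

Hence $W=(\sigma P+S+\eta U)/(\sigma+\eta)$ is a certificate. ∎

**Remark 1.** The two theorems do not decide the case of equality in (8), or failure of (9) only on the boundary of $\mathcal Q$ or at zeros of $\theta$. Nor do they decide the case in which $\theta$ has local integrating factors but no global one. Proposition 1 below gives a global obstruction. If $D$ is symmetric, (9) says that the quadratic form of $\Psi$ is positive on the kernel of $\theta^T$.

### B. A Special Class of Costs

We call the cost *of Gauss type*, after the principle of least constraint, if $H=H(q)$ and

$$F=C_H(q,v)v+D(q)v+\nabla P(q),$$

where $D=D^T\succ0$, the term $C_Hv$ is quadratic in $v$, and $v^T(\dot H-2C_H)v=0$. The class contains the following designs, with symmetric $K_p,K_d\succ0$.

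- **PD control with gravity compensation.** Here $k=\tau_g-K_pq-K_dv$ and $G=M^{-1}$. Then $H=M$, $D=K_d$ and $P=\frac12q^TK_pq$.
- **Computed torque.** Here $k=Cv+\tau_g-M(K_pq+K_dv)$ and $G=M^{-2}$. Then $H=I$, with the same $D$ and $P$.
- **Weighted multi-task control** [5]. The cost is $\frac12\sum_i\beta_i|\ddot\phi_i+d_i\dot\phi_i+k_i\phi_i|^2$, for task errors $\phi_i(q)$ with Jacobians $J_i$ and positive constants $\beta_i,d_i,k_i$. We require $H=\sum\beta_iJ_i^TJ_i\succ0$. Then $C_H=\sum\beta_iJ_i^T\dot J_i$, $D=\sum\beta_id_iJ_i^TJ_i$ and $P=\frac12\sum\beta_ik_i|\phi_i|^2$. The tasks may conflict.

For the first two designs, the threshold does not depend on the robot.

**Corollary 1.** *Consider either of the first two designs with $n\ge2$, the braking law $b=-\sigma v$, and a compact $\mathcal Q$ with $0\in\mathrm{Int}(\mathcal Q)$. The design is settling if $\sigma K_d\succ K_p$, and only if $\sigma K_d\succeq K_p$.*

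*Proof.* Here $\theta=K_pq$ and $\Delta=w^*(\sigma K_d-K_p)w$. Sufficiency follows from Theorem 2. For necessity, take any real $w\ne0$ and apply Theorem 1 at a small $\bar q\ne0$ with $\bar q^TK_pw=0$. ∎

For Gauss-type costs the certificate is explicit and is not restricted to low speed.

**Theorem 3.** *Consider a cost of Gauss type. Fix a compact $\mathcal Q$, any $\bar v>0$, and the term $r$ in (4). Let $\Gamma=H^{-1}C_Hv$ and*

$$\chi(x)=v^T\big(\nabla^2P+\tfrac12\dot D\big)v+(\nabla P+Dv)^Tr+\tfrac14\|r+\Gamma\|_H^2 .$$

*Then $\sigma^*=\sup\{\chi(x)/v^TDv:\ x\in\mathcal X_{\bar v},\ v\ne0\}$ is finite. For every positive $\sigma>\sigma^*$, the function*

$$W=\tfrac12v^THv+P+\tfrac1\sigma\big(\nabla P^Tv+\tfrac12v^TDv\big) \tag{12}$$

*is a certificate for $P$ on $\mathcal X_{\bar v}$.*

*Proof.* Each term of $\chi$ is $O(|v|^2)$ on $\mathcal X_{\bar v}$, so $\sigma^*$ is finite. Put $A=a+\Gamma$ and $f=\nabla P+Dv$, so that $Ha+F=HA+f$. By skew symmetry, $\frac d{dt}\frac12v^THv=v^THA$. Therefore

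$$\begin{aligned}\sigma\dot W&=\sigma v^THA+\sigma\nabla P^Tv+f^Ta+v^T\big(\nabla^2P+\tfrac12\dot D\big)v,\\ \Theta&=A^TH(A+\sigma v-r-\Gamma)+f^T(a+\sigma v-r).\end{aligned}$$

Subtracting and completing the square gives the identity

$$\sigma\dot W=\Theta-\big\|A-\tfrac12(r+\Gamma)\big\|_H^2-\sigma v^TDv+\chi . \tag{13}$$

With (6), this yields $\sigma\dot W\le-(\sigma-\sigma^*)v^TDv$. ∎

**Remark 2.** Identity (13) also gives a passivity property. Take the first design with $\sigma>\sigma^*$, and add an external force $\tau_e$ to the right side of (1). Suppose the constraints account for $\tau_e$, so that the acceleration $b$ remains feasible. Then (6) becomes $\Theta\le\tau_e^T(a-b)$, and on $\mathcal X_{\bar v}$

$$\dot W\le\tau_e^T\big(v+(\dot v-r)/\sigma\big).$$

For $r=0$, the passive output is the velocity of the stopping point $q+v/\sigma$. We do not claim passivity with respect to $v$ itself.

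### C. Compatibility under Position, Speed and Torque Limits

We now show that the constraints (3) permit braking. Under Assumption 1, there are a smooth vector field $e(q)$ and a $\delta>0$ such that

$$\nabla c_i(q)^Te(q)\ge1\quad\text{whenever } q\in\mathcal Q,\ c_i(q)\le\delta .$$

To obtain them, scale the direction $d$ at each point so that $\nabla c_i^Td>1$ for the active constraints. Take a neighborhood in which this persists and the other $c_i$ are bounded away from zero. Then patch finitely many such directions with a partition of unity.

Choose $\ell\ge0$, $B$ and $E$ such that $\nabla^2c_i\succeq-\ell I$, $|\nabla c_i|\le B$ and $|e|\le E$ on $\mathcal Q$. From here on, the braking law is

$$b=-\sigma v+\ell|v|^2e(q), \tag{14}$$

where $\sigma$ is the barrier gain. If all $c_i$ are affine, we take $\ell=0$. The tuning conditions are

$$\ell E\bar v<\sigma,\qquad\alpha(\sigma\delta-B\bar v)>\ell(1+BE)\bar v^2,\qquad u_b(\mathcal X_{\bar v})\subset\mathrm{Int}(\mathcal U). \tag{15}$$

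The rest positions will be described by the set

$$\mathcal Z=\Big\{q\in\mathcal Q:\ \theta(q)=\sum_i\lambda_i\nabla c_i(q)\text{ for some }\lambda_i\ge0\text{ with }\lambda_ic_i(q)=0\Big\}.$$

If $\theta=\mu\nabla P$ with $\mu>0$, then $\mathcal Z$ is the set of Karush–Kuhn–Tucker points of $P$ on $\mathcal Q$.

**Lemma 2.** Suppose Assumption 1 and (15) hold. For any $k$ and $G$, the filter (2), (3) satisfies:

1. Braking is feasible on $\mathcal C$, and $u^*$ is continuous near $\mathcal C$.
2. Solutions starting in $\mathcal C$ exist and remain in $\mathcal C$ for all $t\ge0$, both under $u^*$ and under $u_b$.
3. The equilibria in $\mathcal C$ form the set $\mathcal Z\times\{0\}$. If $v(t)\to0$ along a solution in $\mathcal C$, then all its limit points are equilibria.

*Proof.* 1) Let $x\in\mathcal C$ and $a=b+\varepsilon e$ with $\varepsilon\ge0$. For $i\ge1$,

$$\dot h_i=v^T\nabla^2c_i\,v+\nabla c_i^T(a+\sigma v)\ge-\ell|v|^2+(\ell|v|^2+\varepsilon)\nabla c_i^Te .$$

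If $c_i\le\delta$, then $\dot h_i+\alpha(h_i)\ge\varepsilon$. If $c_i>\delta$, then $h_i\ge\sigma\delta-B\bar v$, so by (15), $\dot h_i+\alpha(h_i)$ is at least a positive constant minus $\varepsilon BE$. For the speed limit,

$$\dot h_0+\alpha(h_0)\ge2(\sigma-\ell E\bar v)|v|^2+\alpha(\bar v^2-|v|^2)-2\varepsilon E\bar v ,$$

and the sum of the first two terms has a positive minimum.

Thus $b$ is feasible. For small $\varepsilon>0$, the acceleration $b+\varepsilon e$ satisfies all constraints strictly, including the torque limit, on $\mathcal C$ and hence near $\mathcal C$. Under this Slater condition, the minimizer of a strongly convex program with continuous data is continuous [17].

2) Solutions exist locally by continuity. Near $\mathcal C$ we have $\dot h_i>0$ whenever $h_i<0$, so each $h_i$ stays nonnegative. Then $\dot c_i\ge-\sigma c_i$, so each $c_i$ stays nonnegative. Since $\mathcal C$ is compact, solutions exist for all $t\ge0$. The same argument applies to the smooth law $b+\varepsilon e$. Letting $\varepsilon\to0$ gives the claim for $b$.

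3) At $(q,0)$, the acceleration $a=b=0$ is feasible, and the speed and torque limits are inactive. The remaining constraints read $\nabla c_i^Ta\ge-\alpha(\sigma c_i)$. They are active at $a=0$ exactly when $c_i=0$. The gradient of the cost at $a=0$ is $\theta(q)$, so $a=0$ is optimal if and only if $q\in\mathcal Z$.

Now let $v(t)\to0$, and let $x(t_j)\to(q,0)$ with $t_j\to\infty$. If the closed-loop acceleration at $(q,0)$ were nonzero, then by continuity $v$ would change by a fixed amount within a fixed time after each large $t_j$. This contradicts $v\to0$. ∎

The following theorem answers the second part of Problem 1. Stability is understood relative to $\mathcal C$.

**Theorem 4.** *Suppose Assumption 1 and (15) hold. Suppose $\theta=\mu\nabla P$ with $\mu>0$, and let $W$ be a certificate for $P$ on $\mathcal X_{\bar v}$ for the braking law (14). Then (1) under the filter (2), (3) satisfies:*

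1. *Every solution starting in $\mathcal C$ respects the position, speed and torque limits and approaches $\mathcal Z\times\{0\}$.*
2. *If $q^*$ is isolated in $\mathcal Z$, then $(q^*,0)$ is asymptotically stable when $q^*$ is a local minimizer of $P$ on $\mathcal Q$, and unstable otherwise.*
3. *Let $\nu^*=\inf\{P(q):q\in\mathcal Z\setminus\{0\}\}$. Every solution starting in $\mathcal C\cap\{W<\nu^*\}$ converges to the origin, and this fails for every larger level. The origin is asymptotically stable and attracts all of $\mathcal C$ if and only if $\mathcal Z=\{0\}$.*

*Proof.* 1) By Lemma 2, the solution stays in $\mathcal C\subset\mathcal X_{\bar v}$ and braking is feasible along it. The certificate gives $v\to0$, and the last part of Lemma 2 applies.

2) We first bound $W$ from below. The braking motion from $x=(q,v)\in\mathcal C$ stays in $\mathcal C$ and satisfies (6) with equality. Its speed decays exponentially at a rate of at least $\sigma'=\sigma-\ell E\bar v$. So it converges to a state $(\hat q,0)$ with $\hat q\in\mathcal Q$ and $|\hat q-q|\le|v|/\sigma'$. Since $W$ decreases along this motion,

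$$W(x)\ge P(\hat q),\quad\text{with strict inequality if }v\ne0. \tag{16}$$

Let $q^*$ be a local minimizer. Under Assumption 1 all local minimizers belong to $\mathcal Z$, so $q^*$ is a strict one. By (16), $(q^*,0)$ is a strict local minimizer of $W$ on $\mathcal C$, and so it is stable. Part 1 and the isolation of $q^*$ give attractivity.

If $q^*$ is not a local minimizer, there are rest states arbitrarily close to $(q^*,0)$ with $W<P(q^*)$. Solutions from them have their limit points in $(\mathcal Z\setminus\{q^*\})\times\{0\}$, so they leave a fixed neighborhood of $(q^*,0)$.

3) If $W(x(0))<\nu^*$, every limit point $(q,0)$ has $q\in\mathcal Z$ and $P(q)<\nu^*$. Hence $q=0$. Any larger sublevel set contains a nonzero equilibrium. If $\mathcal Z=\{0\}$, then $\nu^*=\infty$ and $0$ is the minimizer of $P$ on $\mathcal Q$, so part 2 gives stability. Conversely, if the origin attracts all of $\mathcal C$, then it is the only equilibrium. ∎

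**Remark 3.** Given Assumption 1, the remaining hypotheses can be met in each of the following ways.

- Under the hypotheses of Theorem 2 for the law (14), with $\tau_g(\mathcal Q)\subset\mathrm{Int}(\mathcal U)$, take $\bar v$ small.
- For any Gauss-type cost with $\tau_g(\mathcal Q)\subset\mathrm{Int}(\mathcal U)$, take $\sigma$ large and then $\bar v$ small.
- For any Gauss-type cost with $\mathcal U=\mathbb R^n$ and $\alpha$ unbounded above, take any $\bar v$ and then $\sigma$ large.

The torque condition in (15) asks for a deceleration of about $\sigma\bar v$. The barrier constraint itself demands this much from a robot that reaches $h_i=0$ while approaching a flat wall head-on at speed $\bar v$.

The periodic solutions of Theorem 1 use a velocity-dependent constraint. When integrability fails, a fixed position constraint is enough to prevent rest.

**Proposition 1.** *Suppose there is a smooth embedded closed curve $\gamma$ with $\theta(\gamma)^T\dot\gamma<0$. Then a thin tube $\mathcal Q=\{c\ge0\}$ around $\gamma$ satisfies Assumption 1, and for every tuning that satisfies (15), no solution of (1)–(3) starting in $\mathcal C$ has $v\to0$. Such a curve exists in every neighborhood of a point $\bar q$ at which $\theta\ne0$ and (7) fails.*

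*Proof.* For small $\rho>0$, let $c=\rho^2-\operatorname{dist}(q,\gamma)^2$ near the tube of radius $\rho$. Extend $c$ smoothly so that it is negative outside the tube. Let $q\in\mathcal Q$ have nearest point $\gamma(t)$. Then $\nabla c(q)^T\dot\gamma(t)=0$, whereas $\theta(q)^T\dot\gamma(t)<0$. So $\mathcal Z$ is empty, and Lemma 2 gives the first claim.

For the second, take $w_1,w_2$ that violate (7) at $\bar q$, and let $\xi=w_1\cos t+w_2\sin t$. After exchanging $w_1$ and $w_2$ if necessary, $\dot\xi^TK\xi$ has a negative mean $-\beta$. Let $\zeta$ be a periodic solution of $\dot\zeta=-\beta-\dot\xi^TK\xi$, and let $\theta(\bar q)^Tz=1$. The curve $\gamma=\bar q+\varepsilon\xi+\varepsilon^2\zeta z$ is embedded, because it projects onto an ellipse. It satisfies $\theta(\gamma)^T\dot\gamma=-\beta\varepsilon^2+O(\varepsilon^3)$. ∎

The tube does not contain the target. It describes a robot whose goal is blocked and which keeps moving forever.

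## IV. Examples

We use $k=\tau_g-K_pq-K_dv$ throughout. In the first two examples, $G=M^{-1}$ and the filter is tuned as in Remark 3. Both rely on the same observation. Suppose all $c_i(0)>0$, and each nonzero $q\in\mathcal Q$ has a direction $d$ with $\nabla P^Td<0$ and $\nabla c_i^Td>0$ for every active constraint. Then Assumption 1 holds and $\mathcal Z=\{0\}$.

*1) Convex constraints.* Let $\mathcal Q$ be compact and each $c_i$ concave with $c_i(0)>0$. The direction $d=-q$ works, because $-\nabla c_i(q)^Tq\ge c_i(0)$ when $c_i(q)=0$. So the origin attracts all of $\mathcal C$. For a polytope, such as a box of joint limits, it suffices that $\sigma K_d\succ K_p$, that $\tau_g(\mathcal Q)\subset\mathrm{Int}(\mathcal U)$, and that $\bar v$ is small.

In general, this conclusion cannot be reached by keeping the nominal energy $V=\frac12v^TMv+P$ nonincreasing. If a continuous feedback gives $\dot V=v^T(u-\tau_g+K_pq)\le0$ on $\mathcal C$, then $u(q,0)=\tau_g-K_pq$ in the interior of $\mathcal Q$, and hence on its boundary. Now take

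$$M=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad K_p=I,\qquad|q_1|\le1,\quad|q_2|\le3 .$$

Starting from rest at $q=(1,2)$, such a feedback gives $\ddot q_1=1$ and violates the joint limit.

*2) Self-collision of a planar arm.* Consider a planar chain of $n+1$ links whose first link is fixed. Let $q_i$ be the turning angles, so that $q=0$ is the straight arm. The constraints are joint limits $|q_i|\le q_i^{\max}<\pi$ and finitely many clearances $|p(q)-p'(q)|^2\ge\rho_{pp'}^2$ between points fixed on the link axes. Assume that they hold strictly at $q=0$ and that they rule out self-intersections. Let $K_p$ be diagonal.

Take $q\in\mathcal Q\setminus\{0\}$ and lock the joints with $q_i=0$. This leaves a simple polygonal arc with vertices $z_i$, none of them straight. Connelly, Demaine and Rote [18] proved that such an arc has an infinitesimal motion that preserves the bar lengths and increases, at a positive rate, the distance between any two vertices not joined by a bar. After subtracting a rigid motion, this motion is a joint velocity $d$.

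The law of cosines gives $q_id_i<0$ at each bent joint. Hence $\nabla P^Td<0$, and $d$ moves away from every active joint limit. Next, write two marked points as convex combinations $p=\sum s_iz_i$ and $p'=\sum t_jz_j$ of the endpoints of their bars. Then $|p-p'|^2$ differs from $\sum_{i,j}s_it_j|z_i-z_j|^2$ by a constant. So it increases at a positive rate unless both points lie on one bar. In that case their distance is the same as at $q=0$, and the constraint is inactive.

Thus $\mathcal Z=\{0\}$. For every $n$ and every inertia matrix, the filtered PD law unfolds the arm from every state in $\mathcal C$, including every admissible rest configuration. No search for deadlocks is needed.

*3) The Euclidean weight.* For the common choice $G=I$, we have $\theta=M(q)K_pq$ and $K(0)=M(0)K_p$. Suppose $n\ge3$ and $M(0)K_p\ne K_pM(0)$. Choose $w_1,w_2$ with $w_1^T(K(0)-K(0)^T)w_2\ne0$. Since $\theta$ is a local diffeomorphism at $0$, there are arbitrarily small $\bar q$ for which $\theta(\bar q)$ is nonzero and orthogonal to $w_1$ and $w_2$. Condition (7) fails at these points. So this filter is not settling on any compact neighborhood of the target, and Proposition 1 applies. Neither conclusion is changed by increasing $K_d$ or $\sigma$.

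## V. Conclusion

For fully actuated mechanical systems, we showed that a safety filter can damp out slow motion under all braking-feasible constraints only if its weighted nominal force is integrable and its damping margin is nonnegative. A global potential and a positive margin are sufficient. For suitably tuned barrier filters with position, speed and torque limits, compatibility then reduces to the absence of other constrained critical points of the potential. The safe sets treated here are generally smaller than the viability kernel. The cases listed in Remark 1, the exact threshold at high speed, and underactuated systems are not resolved here.

## References

[1] W. Shaw Cortez and D. V. Dimarogonas, "On compatibility and region of attraction for safe, stabilizing control laws," arXiv:2008.12179, 2020.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," in *European Control Conference*, 2019.

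[3] X. Tan, W. Shaw Cortez, and D. V. Dimarogonas, "High-order barrier functions: Robustness, safety, and performance-critical control," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[4] D. Morton and M. Pavone, "Safe, task-consistent manipulation with operational space control barrier functions," arXiv:2503.06736, 2025.

[5] K. Bouyarmane and A. Kheddar, "On weight-prioritized multitask control of humanoid robots," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[6] M. F. Reis, A. P. Aguiar, and P. Tabuada, "Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[7] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv:2501.09289, 2025.

[8] P. Mestres, S. S. Mousavi, and A. D. Ames, "Dynamical properties of safety filters for linear systems and affine control barrier functions," arXiv:2603.17401, 2026.

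[9] S. S. Mousavi, P. Mestres, and A. D. Ames, "Stability analysis in multi-constraint safety filters for linear systems," arXiv:2606.15942, 2026.

[10] F. Lawan, J. Carrasco, and L. Su, "Safe stabilising full-order affine control barrier functions for linear systems (extended)," arXiv:2609.12990, 2026.

[11] A. Allibhoy and J. Cortés, "Control-barrier-function-based design of gradient flows for constrained nonlinear programming," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[12] M. Muehlebach and M. I. Jordan, "Accelerated first-order optimization under nonlinear constraints," arXiv:2302.00316, 2023.

[13] F. Lawan, X. Han, J. Carrasco, B. Lennox, and X. Cheng, "Safety-critical adaptive impedance control via nonsmooth control barrier functions under state and input constraints," arXiv:2605.28367, 2026.

[14] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, pp. 7–10, 1996.

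[15] C. Carathéodory, "Untersuchungen über die Grundlagen der Thermodynamik," *Math. Ann.*, vol. 67, pp. 355–386, 1909.

[16] D. E. Koditschek, "Strict global Lyapunov functions for mechanical systems," in *American Control Conference*, 1988.

[17] W. W. Hogan, "Point-to-set maps in mathematical programming," *SIAM Rev.*, vol. 15, pp. 591–603, 1973.

[18] R. Connelly, E. D. Demaine, and G. Rote, "Straightening polygonal arcs and convexifying polygonal cycles," *Discrete Comput. Geom.*, vol. 30, pp. 205–239, 2003.
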